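# Foresight and the Stability of Vickrey's Bottleneck Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vickrey's departure time equilibrium is unstable under the standard day-to-day adjustment processes. This paper shows that planning ahead can stabilize it, and determines how much planning is needed. We study a deterministic, continuous-time version of the multiday model of Wu, Yin, and Lynch. Identical commuters repeatedly plan $N$ days and correctly anticipate traffic on those days. Changing one's departure time incurs an absolute-value cost whose kink is rounded with curvature $k$, and whose slope is less than half of each schedule penalty. We prove that Vickrey's equilibrium is unstable when $N$ is below one constant multiple of $\sqrt k$, and locally stable when $N$ is above another. Our main result is global. Suppose that $k$ is large and that the two schedule penalties sum to at most twenty times the value of time. If $N$ exceeds a constant multiple of $\sqrt k\ln k$, then every equilibrium trajectory from every initial pattern converges geometrically to Vickrey's equilibrium, which is the only multiday user equilibrium.

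## 1. Introduction

The bottleneck model of Vickrey (1969) is the standard description of the morning commute, and its equilibrium underlies much of the theory of congestion pricing (Arnott, de Palma, and Lindsey 1990). Its use as a benchmark presumes that commuters can reach it. Yet the usual adjustment processes oscillate around it (Iryo 2008, 2019; Guo, Yang, and Huang 2018), although observed peaks are fairly steady. Bar-Gera, Boyles, and Ravner (2026) identify the explanation of this discrepancy as a key open question.

The commuters in those processes are myopic. Wu, Yin, and Lynch (2022) introduced commuters who dislike changing their routine and therefore plan several days at once. They called the resulting steady state a multiday user equilibrium (MUE). For departure time choice they proved existence, and left uniqueness and asymptotic behavior open. Their framework also makes it possible to ask a broader question: is the instability of the bottleneck a consequence of short planning horizons?

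**A motivating example.** Suppose the entire equilibrium rush hour is shifted slightly later. Early arrivals gain and late arrivals lose. However, only the commuters who arrive nearly on time can profit from a small change. They leave earlier, which induces their predecessors to do the same. The correction travels toward the head of the queue over many days, and by the time it arrives it can be too large. Commuters who see the correction coming can spread their adjustment over the intervening days instead. This suggests that foresight removes the overshoot, provided that it is long enough relative to inertia.

We make this intuition precise for identical commuters with continuous departure times and no perception error. The switching cost is the absolute-value cost of Wu, Yin, and Lynch with its kink rounded, so that a small shift $x$ costs $kx^2/2$. We assume throughout that its slope is less than half of each schedule penalty.

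Our contributions are as follows:

- **Global convergence (Theorem 1).** Let $k$ be large, and let the earliness and lateness penalties sum to at most twenty times the value of time. A horizon of order $\sqrt k\ln k$ then makes Vickrey's equilibrium the unique MUE and the limit of every trajectory. This answers both questions of Wu, Yin, and Lynch in this version and regime of their model. The estimates of Small (1982) put the ratio of penalties to value of time near three.
- **The critical horizon (Theorem 2).** Without those two restrictions, we give a spectral criterion for local stability and show that the transition occurs at $N$ of order $\sqrt k$. The horizon in Theorem 1 is therefore optimal up to the logarithm. In particular, when $k$ is large, a perfect forecast of tomorrow's traffic does not suffice.
- **A replacement for monotonicity.** Bottleneck costs are not monotone. We instead treat the order of departure as a time variable, along which the equilibrium conditions are nearly a gradient flow. A persistent oscillation would have to turn this flow through a larger angle than its energy permits.

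Section 2 reviews related work. Sections 3 and 4 present the model and its equilibria, and Section 5 states the main results. Section 6 gives an example and Section 7 concludes. All proofs are in Appendix B.

## 2. Related Work

### 2.1. Day-to-day Departure Time Dynamics

Non-convergence was reported by de Palma (2000) and Iryo (2008). Instability was later proved for several evolutionary dynamics (Guo, Yang, and Huang 2018; Iryo 2019). Lamotte and Geroliminis (2021) traced it to the non-monotonicity of morning commute costs. Bar-Gera, Boyles, and Ravner (2026) showed that it persists with heterogeneous commuters, for a broad class of myopic, local, order-preserving processes.

The closest positive results design a revision rule. Jin (2020) obtains global stability when commuters first revise their arrival times, and Jin (2021) obtains local stability from a particular rule for moving between adjacent slots. Satsukawa, Wada, and Iryo (2024) obtain global convergence in an atomic model by fixing commuters at their equilibrium times in order, starting with the first. We prescribe no such rule. Commuters minimize their own total cost, and the same model is unstable or globally stable depending on the horizon. To our knowledge, this dependence has not been established before.

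### 2.2. Mean-Field Games and Perfect Foresight

Perfect foresight dynamics were introduced as a tool for equilibrium selection (Matsui and Matsuyama 1995) and are well understood in potential games (Hofbauer and Sorger 1999). The classical theorems on convergence of mean-field games to a steady state assume monotone costs (Gomes, Mohr, and Souza 2010; Cardaliaguet et al. 2012), as does the asymptotic route choice result of Wu, Yin, and Lynch (2022). The bottleneck has neither structure. Ameli et al. (2022) apply mean-field games to departure time choice within a single day.

We take the planning problem and the MUE from Wu, Yin, and Lynch. One step of our main proof adapts the standard smoothing estimate for convex gradient flows (Brezis 1973).

## 3. Model

### 3.1. Model Setting

A continuum of identical commuters crosses a point-queue bottleneck each day. We choose units so that total demand, capacity, and the value of travel time all equal one. The earliness and lateness penalties are $\beta\in(0,1)$ and $\gamma>0$. Put $C=\beta+\gamma$, and choose the clock so that the desired arrival time is $\tau=\gamma/C$. Define

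$$D(s)=\beta[\tau-s]_++\gamma[s-\tau]_+-\beta\tau,\qquad G(s)=s+D(s),\qquad g=G'.$$

Thus $D$ is the schedule cost, normalized so that $D(0)=D(1)=0$. The slope $g$ equals $1-\beta$ before $\tau$ and $1+\gamma$ after it.

A *departure pattern* is a compactly supported probability measure $\mu$ on $\mathbb R$. The arrival time and travel cost of a departure at $s$ are

$$A(s,\mu)=\sup_{y\le s}\{y+\mu((y,s])\},\qquad f(s,\mu)=G(A(s,\mu))-s.$$

We describe a pattern by its quantile function $X$, so that $X(u)$ is the departure time of the commuter of *rank* $u\in[0,1]$. Vickrey's equilibrium $\mu^*$ is the pattern $X=G$. Its cost is zero on $[0,1]$ and positive elsewhere. We measure the distance to it by

$$\rho(\mu)=\sup_{0<u<1}|X(u)-G(u)|.$$

Shifting one's departure time by $x$ between consecutive days costs

$$d(x)=\begin{cases}kx^2/2,&|x|\le h,\\ \epsilon|x|-\epsilon h/2,&|x|>h,\end{cases}\qquad h=\epsilon/k. \tag{1}$$

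We call $k>0$ the *inertia*. As $k\to\infty$, this cost converges uniformly to $\epsilon|x|$.

**Assumption 1.** $0<2\epsilon<\min\{\beta,\gamma\}$.

### 3.2. Individual Behavior

Given the patterns $\mu_1,\dots,\mu_N$, a commuter who departed at $s_0$ on day 0 solves

$$\min_{s_1,\dots,s_N}\ \sum_{n=1}^N\big[f(s_n,\mu_n)+d(s_n-s_{n-1})\big]. \tag{2}$$

**Definition 1.** Patterns $(\mu_1,\dots,\mu_N)$ form an *$N$-day equilibrium from $\mu_0$* if there is a random path $(s_0,\dots,s_N)$ with $s_n\sim\mu_n$ for all $n$ that almost surely solves (2).

### 3.3. Population Behavior

Let $X_n$ be the quantile function of $\mu_n$. For $1\le n\le N$, put

$$p_n(u)=d'\big(X_n(u)-X_{n-1}(u)\big),\qquad p_{N+1}=0,\qquad q_n=p_{n+1}-p_n.$$

Note that $|q_n|\le2\epsilon<1$. The next proposition describes all equilibria. In it, $b_n$ is the time at which the queue starts on day $n$.

**Proposition 1.** *Under Assumption 1, $(\mu_1,\dots,\mu_N)$ is an $N$-day equilibrium from $\mu_0$ if and only if $X_1,\dots,X_N$ are Lipschitz and, for some numbers $|b_n|\le2\epsilon/C$,*

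$$X_n'(u)=\frac{g(u+b_n)}{1+q_n(u)}\ \text{ a.e.},\qquad X_n(0)=b_n,\qquad X_n(1)=1+b_n. \tag{3}$$

*An $N$-day equilibrium exists from every $\mu_0$.*

## 4. Multiday User Equilibrium

### 4.1. Interaction Process and Definition

Commuters carry out their plans for an episode of $N$ days, and then plan again from their last departure times.

**Definition 2.** A *trajectory* is a sequence $(\mu_n)_{n\ge0}$ such that $(\mu_{iN+1},\dots,\mu_{iN+N})$ is an $N$-day equilibrium from $\mu_{iN}$ for every $i\ge0$. An *MUE* is an $N$-day equilibrium with $\mu_N=\mu_0$.

**Remark 1.** Our setting differs from that of Wu, Yin, and Lynch in three ways. First, they use finitely many time slots and logit perception errors. Second, their commuters respond to the preceding episode's traffic, whereas ours anticipate the current episode; the two processes have the same steady-state condition. Third, they use the unrounded cost $\epsilon|x|$.

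Without perception errors, some rounding is necessary for asymptotic stability. Under the cost $\epsilon|x|$, staying put is optimal whenever $f(s,\mu)\le f(s',\mu)+(\epsilon/N)|s-s'|$ for all used $s$ and all $s'$. A continuum of patterns near $\mu^*$ has this property.

### 4.2. Connection with Vickrey's Equilibrium

Repeating $\mu^*$ every day is always an MUE. When the horizon and the inertia are both large, every equilibrium is close to it from the first day on.

**Proposition 2.** *Under Assumption 1, there is a constant $K=K(\beta,\gamma,\epsilon)$ such that, for $k\ge1$, every $N$-day equilibrium satisfies*

$$\rho(\mu_n)\le K\big(N^{-1}+k^{-1/2}\big),\qquad 1\le n\le N.$$

This bounds the size of oscillations but does not make them decay. Indeed, Theorem 2 shows that $\mu^*$ can be unstable even when the bound is small.

## 5. System Patterns under Different Planning Horizons

### 5.1. Global Convergence

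**Assumption 2.** $\beta+\gamma\le20$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $K_0=K_0(\beta,\gamma,\epsilon)\ge1$ such that the following hold whenever $k\ge K_0$.*

*(i) If $N\ge K_0$, every $N$-day equilibrium from every $\mu_0$ satisfies*

$$\rho(\mu_n)\le K_0\,k\,\exp\Big(-\frac{n}{K_0\sqrt k}\Big)\min\{1,\rho(\mu_0)\},\qquad 1\le n\le N.$$

*(ii) If $N\ge K_0\sqrt k\,\ln(2K_0k)$, every trajectory satisfies $\rho(\mu_{iN})\le2^{-i}\rho(\mu_0)$ and converges geometrically to $\mu^*$. The only MUE repeats $\mu^*$ every day.*

The theorem holds for all equilibria, so no selection among them is needed.

To see the idea, collect the deviations of the commuter of rank $u$ into a vector $Y(u)=(X_n(u)-G(u))_{n\le N}$. By (3), $Y(0)=Y(1)=b$. As $u$ increases, $Y$ approximately follows the gradient ascent of the total switching cost. The exception is near $u=\tau$, where $Y$ receives a kick $Cb$.

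If an oscillation sustains itself, this loop must close, and so $Y$ must turn almost opposite to $b$ before the kick. But turning through an angle $\vartheta$ multiplies the switching cost by at least $e^{2\vartheta}$, while the kick can undo a factor of at most $(1+C)^2$. Under Assumption 2, these requirements are incompatible.

### 5.2. The Critical Horizon

**Definition 3.** The pattern $\mu^*$ is *locally stable* if there are $r,M>0$ and $\kappa<1$ with the following property. From every $\mu_0$ close enough to $\mu^*$, exactly one trajectory stays in $\{\rho\le r\}$, and it satisfies $\rho(\mu_n)\le M\kappa^n\rho(\mu_0)$.

It is *unstable* if, for some $r>0$, there are patterns arbitrarily close to $\mu^*$ from which every trajectory leaves $\{\rho\le r\}$.

Let $\sigma=G(\tau)\in(0,1)$, and define

$$\chi(\zeta)=1-e^{-\zeta}+Ce^{-\sigma\zeta},\qquad \Pi_N(z)=\prod_{j=1}^N\Big(1-\frac z{\nu_j}\Big),\qquad \nu_j=4\sin^2\frac{(2j-1)\pi}{4N+2}.$$

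The function $\chi$ depends only on the schedule penalties, and $\Pi_N$ only on the horizon. Put

$$c_-=2\sup_{\chi(\zeta)=0}\operatorname{Re}\frac1\zeta,\qquad c_+=2\sigma\big(1+\ln(1+C)\big).$$

**Theorem 2.** *Under Assumption 1, the following hold for all $k>0$ and $N\ge1$.*

*(i) The pattern $\mu^*$ is locally stable if $|\Pi_N(\zeta/k)|>1$ at every complex zero $\zeta$ of $\chi$. It is unstable if $|\Pi_N(\zeta/k)|<1$ at some zero.*

*(ii) The constant $c_-$ is positive. The pattern $\mu^*$ is unstable if $N^2<c_-k$, and locally stable if $N^2\ge c_+k$.*

Thus sufficiently strong inertia destabilizes any fixed horizon, and a sufficiently long horizon restores local stability at any fixed inertia.

## 6. Numerical Example

Wu, Yin, and Lynch consider 6,000 commuters and a capacity of 3,000 vehicles per hour. Travel time, earliness, and lateness cost 10, 5, and 15 per hour, and the switching weight is 1, which we also read per hour. In our units, $\beta=0.5$, $\gamma=1.5$, and $\epsilon=0.1$, so both assumptions hold.

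Here $C=2$, $\sigma=3/8$, and $c_+\approx1.574$. With $t=e^{-\zeta/8}$, the zeros of $\chi$ solve $1+2t^3=t^8$. Numerically, the supremum defining $c_-$ is attained at $\zeta\approx1.77\pm7.94i$, which gives $c_-\approx0.054$.

At $k=30$, Theorem 2 therefore shows that Vickrey's equilibrium is unstable if commuters plan one day at a time, and locally stable if they plan a week at a time. Theorem 1 applies to these preferences for all sufficiently large $k$. We have not computed $K_0$.

## 7. Conclusion and Future Work

In this deterministic model, the stability of the morning commute is governed by the ratio $N^2/k$. Short horizons reproduce the known instability. Under the conditions of Theorem 1, long horizons lead self-interested commuters to Vickrey's equilibrium from any initial pattern, without tolls or a designed revision rule.

We do not know whether the logarithm, the lower bound on $k$, or Assumption 2 can be removed from Theorem 1. Our results also do not cover the finite-slot logit model or heterogeneous commuters. Populations that mix short and long horizons are a natural next case.

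## Appendix A. Notation Table

For a solution of (3) and $1\le n\le N$, we use the following functions of $u$.

| Symbol | Definition | Meaning |
|---|---|---|
| $a_n$ | $X_n'$ | Departure headway |
| $\phi_n$ | $G(u+b_n)-X_n$ | Travel cost of rank $u$ |
| $Y_n$ | $X_n-G$ | Deviation from Vickrey's pattern |
| $x_n$ | $Y_n-Y_{n-1}$ | Daily shift |
| $j_n$ | $g(u+b_n)-g(u+b_{n-1})$ | Change in schedule slope |

For $z\in\mathbb R^N$, write $\Delta z_n=z_n-z_{n-1}$ with $z_0=0$. In particular, **in Sections B.2 and B.3 we set $Y_0=\phi_0=b_0=0$ by convention**. The actual initial pattern enters only through $p_1$ and $\rho_0=\rho(\mu_0)$.

The letter $K$ denotes positive constants that depend only on $\beta,\gamma,\epsilon$ and may change from line to line.

## Appendix B. Proofs of the Main Results

### B.1. Proof of Proposition 1

Write $f_n=f(\cdot,\mu_n)$ and $A_n=A(\cdot,\mu_n)$, and let $F_n$ be the distribution function of $\mu_n$.

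*Necessity.* Changing only day $n$ of an optimal path shows that, for $\mu_n$-almost every $s$,

$$f_n(s)\le f_n(s')+2\epsilon|s-s'|\quad\text{for all }s'. \tag{4}$$

Since $A_n(s)\ge A_n(s')+\mu_n(\{s\})$ for $s'<s$, this excludes atoms. Hence $f_n$ is continuous, and (4) holds on the whole support.

Consider a support point $s$ with no mass immediately to its right. If $A_n(s)>s$, then $f_n$ has right slope $-1$, contradicting (4). So the queue is empty, and $f_n=D$ until the next departure, if there is one. Then (4) forces $s\ge\tau$. Likewise, a support point with no mass immediately to its left must satisfy $s\le\tau$. The support therefore has no gaps. It is an interval $[b_n,b_n']$ containing $\tau$, with an empty queue at both ends.

On this interval $f_n$ is $2\epsilon$-Lipschitz, and it equals $D$ at both ends. Assumption 1 gives $f_n>D$ in the interior, so the queue is positive there. Consequently,

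$$A_n=b_n+F_n,\qquad b_n'=b_n+1,\qquad G(b_n+F_n(s))=s+f_n(s)\quad\text{on }[b_n,b_n'].$$

It follows that $X_n$ is bi-Lipschitz. Also, $C|b_n|=|f_n(b_n+1)-f_n(b_n)|\le2\epsilon$.

For a convex cost on the line, the quantile coupling is optimal among all couplings with given marginals (Villani 2003, Section 2.2). Thus the paths $(X_0(u),\dots,X_N(u))$ have mean cost at most that of the equilibrium paths, with the same initial distribution. Almost every one of them must therefore solve (2). The first-order condition is $f_n'(X_n)=q_n$ almost everywhere. Differentiating $G(u+b_n)=X_n+f_n(X_n)$ gives (3).

*Sufficiency.* Given a solution of (3), define $\tilde f_n$ on $\mathbb R$ by $\tilde f_n'=q_n\circ F_n$ and $\tilde f_n(b_n)=D(b_n)$. Then $\tilde f_n(X_n)=\phi_n$. The function $\tilde f_n$ is $2\epsilon$-Lipschitz and equals $D$ at $b_n$ and $b_n+1$. It is therefore at least $D$ between these points, and at most $D$ outside.

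The first inequality gives $X_n(u)\le u+b_n$, and hence $A_n(X_n(u))=u+b_n$. So $f_n=\tilde f_n$ on the support, and $f_n=D\ge\tilde f_n$ elsewhere. It suffices to show that the quantile paths are optimal for the costs $\tilde f_n$.

Let $U_n(s)$ be the least cost from day $n$ onward, given departure at $s$ on that day. We claim that $U_n'=-p_n\circ F_n$. This holds for $U_N=\tilde f_N$.

Suppose the claim holds for some $n\ge2$. Extend $X_{n-1}\circ F_n$ from the support of $\mu_n$ to an increasing bijection $S$ of $\mathbb R$, with slope one outside the support. The derivative of $s'\mapsto d(s'-s)+U_n(s')$ is

$$d'(s'-s)-d'(s'-S(s')).$$

Thus $s'=S^{-1}(s)$ is a minimizer, and the minimum value has derivative $-p_n(F_{n-1}(s))$ in $s$. Adding $\tilde f_{n-1}$ proves the claim for $n-1$.

On day 1, starting from $X_0(u)$ with $0<u<1$, the corresponding derivative is $d'(s'-X_0(u))-d'(X_1(v)-X_0(v))$, where $v=F_1(s')$. Since $X_0$ is nondecreasing, this is nonpositive for $s'\le X_1(u)$ and nonnegative for $s'\ge X_1(u)$. The quantile path is therefore optimal.

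*Existence.* For $b\in[-2\epsilon/C,2\epsilon/C]^N$, solve the differential equations in (3) from $X_n(0)=b_n$. The right-hand side is Lipschitz in $(X_1,\dots,X_N)$, and $g(\cdot+b_n)$ is continuous in $b_n$ as an element of $L^1$. The solution is thus unique and continuous in $b$. Moreover,

$$\frac{1+Cb_n}{1+2\epsilon}\le X_n(1)-b_n\le\frac{1+Cb_n}{1-2\epsilon}.$$

So $X_n(1)-b_n-1$ is nonnegative on the face $Cb_n=2\epsilon$ and nonpositive on the opposite face. The Poincaré–Miranda theorem gives a common zero of these $N$ functions. ∎

### B.2. Proof of Proposition 2

From (3), we have $1/K\le a_n\le K$ and

$$\phi_n'=a_nq_n,\qquad \phi_n(0)=-\beta b_n,\qquad \phi_n(1)=\gamma b_n,\qquad Y_n=G(u+b_n)-G(u)-\phi_n. \tag{5}$$

Write $\operatorname{osc}$ for maximum minus minimum over $[0,1]$. Then $C|b_n|\le\operatorname{osc}\phi_n$, and so

$$\sup_u|Y_n|\le K\operatorname{osc}\phi_n\le K\Big(\int_0^1q_n^2\,du\Big)^{1/2}. \tag{6}$$

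We first bound the daily shifts. Put $h_1=h+\rho_0$ and $h_n=h$ for $n\ge2$. Let $u_n=\tau-\min\{b_n,b_{n-1}\}$. The function $j_n$ equals $C\operatorname{sgn}\Delta b_n$ on an interval of length $|\Delta b_n|$ ending at $u_n$, and vanishes elsewhere.

**Lemma 1.** *We have $|\Delta b_n|\le h_n$. Moreover, $|x_n|\le h_n$ on $[u_n,1]$, and $|x_n|\le(1+C)h_n$ on $[0,1]$.*

*Proof.* By (5), $x_n'=j_n-\phi_n'+\phi_{n-1}'$ and $x_n(0)=x_n(1)=\Delta b_n$. Where $x_n>h_n$, we have $p_n=\epsilon$. There $q_n\le0$, and $q_{n-1}\ge0$ if $n\ge2$. Hence $x_n'\ge j_n$ almost everywhere on $\{x_n>h_n\}$.

If $\Delta b_n>h_n$, then $j_n\ge0$, so $x_n$ stays above $h_n$. This gives $x_n(1)\ge x_n(0)+C\Delta b_n$, a contradiction. Thus $x_n(1)\le h_n$.

If $x_n(u)>h_n$, integrate up to the next point where $x_n=h_n$. This gives $x_n(u)\le h_n+\int_u^1|j_n|$, which proves the upper bounds. The lower bounds are symmetric. ∎

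We now prove the proposition. Choose $m=\min\{N,\lceil\sqrt k\rceil\}$ consecutive days $i,\dots,i'$ in $\{1,\dots,N\}$ that include $n$. Summation by parts gives

$$\sum_{l=i}^{i'}\phi_l'=a_{i'}p_{i'+1}-a_ip_i-\frac{d}{du}\sum_{l=i+1}^{i'}d(x_l).$$

By Lemma 1, the oscillation of $\sum_l\phi_l$ is at most $K(1+mh)$, and $|\phi_l-\phi_{l-1}|\le Kh$ for $l\ge2$. Hence $\operatorname{osc}\phi_n\le K(1/m+mh)$. The result follows from $h=\epsilon/k$ and (6). ∎

### B.3. Proof of Theorem 1

The core of the proof is the following estimate.

**Lemma 2.** *Under Assumptions 1 and 2, there is $\delta=\delta(\beta,\gamma,\epsilon)\in(0,1)$ with the following property. Let $k\ge1$, $N\ge1$, and $\lambda=\delta/\sqrt k$. Every solution of (3) with $|Y_n(u)|\le\delta$ for all $n\ge1$ and all $u$ satisfies*

$$Q:=\Big(\sum_{n=1}^N(1+\lambda)^{n-1}\int_0^1q_n^2\,du\Big)^{1/2}\le\frac{k\rho_0}{\delta}.$$

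*Proof.* Suppose that $Q>k\rho_0/\delta$. We obtain a contradiction when $\delta$ is small. The constants $K$ do not depend on $\delta$, $k$, $N$, or $\mu_0$.

Equip $\mathbb R^N$ with the inner product

$$\langle z,z'\rangle=\sum_n\omega_nz_nz_n',\qquad \omega_n=(1+\lambda)^{n-1}/Q^2.$$

Then $\int_0^1\|q\|^2=1$, and (6) gives $\|Y(u)\|\le K$. We write $\mathrm{err}$ for any function of $u$ whose absolute value has integral at most $K\delta$.

**Step 1: Gradient structure.** Let $d_n$ be the cost (1) with curvature $k$, threshold $h_n$, and outer slope $kh_n$. Put

$$E(z)=\sum_n\omega_nd_n(\Delta z_n),\qquad P_n=d_n'(x_n),\qquad P_{N+1}=0.$$

The function $E$ is convex and nonnegative, and $E(0)=0$. Hence $\langle\nabla E(z),z\rangle\ge E(z)$, where the gradient is taken in the weighted inner product.

We have $P_n=p_n$ for $n\ge2$, and $|P_1-p_1|\le2k\rho_0$. Direct differentiation gives

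$$\nabla E(Y)=r-q,\qquad r_n=-\lambda P_{n+1}+(P_1-p_1)\mathbf 1_{n=1},\qquad \|r\|\le\lambda\|P\|+2\delta.$$

Since $P_n^2\le kP_nx_n$,

$$\|P\|^2/k\le\langle P,x\rangle=\langle\nabla E(Y),Y\rangle\le K\big(\|q\|+\lambda\|P\|+1\big).$$

Multiplying by $\lambda^2k=\delta^2$ and applying Young's inequality gives $\lambda^2\|P\|^2\le K\delta^2(\|q\|+1)$. Therefore

$$\int_0^1\|r\|^2\le K\delta^2,\qquad \int_0^1E(Y)\le K. \tag{7}$$

By (5) and (7),

$$\frac d{du}E(Y)=\langle P,j\rangle+\langle q-r,\phi'\rangle=\langle P,j\rangle+\sum_n\omega_na_nq_n^2+\mathrm{err}. \tag{8}$$

**Step 2: $E(b)\ge1/K$.** Put $t_n=x_n(u_n)$ and $B=k\|\Delta b\|(\|t\|+\|\Delta b\|)$. Because $|x_n'|\le K$,

$$|P_n(u)|\le k\big(|t_n|+K|u-u_n|\big). \tag{9}$$

The description of $j_n$ then gives $\int|\langle P,j\rangle|\le KB$. Since $Y(0)=Y(1)$, the left side of (8) integrates to zero. Its middle term on the right integrates to at least $1/K$. Thus $B\ge1/K$.

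It remains to bound $t$. On $[u_n,1]$ we have $j_n=0$, and Lemma 1 gives $P_n=kx_n$. With $u_{N+1}=u_N$, it follows that

$$\begin{aligned}\frac k2\big(\|\Delta b\|^2-\|t\|^2\big)&=\sum_n\omega_n\int_{u_n}^1P_n(\phi_{n-1}'-\phi_n')\,du\\&=\sum_n\int_0^1\phi_n'\big(\omega_{n+1}P_{n+1}\mathbf 1_{u>u_{n+1}}-\omega_nP_n\mathbf 1_{u>u_n}\big)\,du.\end{aligned}$$

Where both indicators equal one, the integrand is $\omega_na_nq_n(q_n-r_n)$. By (7), these parts contribute at least $-K\delta$ in total.

Exactly one indicator equals one between $u_n$ and $u_{n+1}$. This interval has length at most $|\Delta b_n|+|\Delta b_{n+1}|$, and is empty for $n=N$. By (9), $|\phi_n'|\le K$, and $\omega_n\le\omega_{n+1}\le2\omega_n$, these parts contribute at least $-KB$.

Young's inequality now gives $k\|t\|^2\le Kk\|\Delta b\|^2+K\delta$. Hence $B\le Kk\|\Delta b\|^2+K\delta$. Using Lemma 1 once more,

$$E(b)=\tfrac k2\|\Delta b\|^2\ge1/K. \tag{10}$$

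**Step 3: Early and late commuters.** On $I_-=[0,\tau-\delta]$ and $I_+=[\tau+\delta,1]$, we have $g(u+b_n)=g(u)$ almost everywhere. So $j=0$ and $Y_n'=-gq_n/(1+q_n)$ there. Put $V_n=-q_n/\sqrt{1+q_n}$. Then (8) becomes

$$\frac d{du}E(Y)=g\|V\|^2+\mathrm{err}\quad\text{on }I_\pm. \tag{11}$$

Both $|Y_n'-gV_n|$ and $|V_n+q_n|$ are at most $Kq_n^2$. Thus, for any measurable $z(u)$ with $\|z\|\le K$ and $\max_n|z_n|\le K\delta$,

$$\langle Y',z\rangle=g\langle V,z\rangle+\mathrm{err}=g\langle\nabla E(Y),z\rangle+\mathrm{err}\quad\text{on }I_\pm. \tag{12}$$

Taking $z=Y$ gives

$$\frac12\frac d{du}\|Y\|^2\ge gE(Y)+\mathrm{err}\quad\text{on }I_\pm. \tag{13}$$

So $E(Y)$ and $\|Y\|^2$ are nondecreasing on each interval, up to an additive error $K\delta$. Put $y_\pm=Y(\tau\pm\delta)$. From $Y(0)=Y(1)=b$, together with (10), (11), and (13), we get

$$\|y_+\|^2\le\|b\|^2+K\delta,\qquad E(y_+)\le E(b)+K\delta,\qquad \|y_-\|\ge1/K. \tag{14}$$

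Let $y=y_+-Cb$. By (5) and the Cauchy–Schwarz inequality,

$$\|y_--y\|=\Big\|\int_{\tau-\delta}^{\tau+\delta}\phi'\,du\Big\|\le K\sqrt\delta. \tag{15}$$

Thus $1/K\le\|y_-\|\le(1+C)\|b\|+K\sqrt\delta$, so $\|b\|\ge1/K$. Also, (7) and (11) give $E(b)\le K$. Applying (11) and (13) again,

$$1/K\le\|Y\|\le K,\qquad 1/K\le E(Y)\le K\qquad\text{on }I_-. \tag{16}$$

**Step 4: The energy available before the kick.** By Lemma 1, $E(z)=\frac k2\|\Delta z\|^2$ for both $z=y_+$ and $z=b$. Hence (14) implies

$$E(y)\le\tfrac k2\|\Delta y_+-C\Delta b\|^2\le(1+C)^2E(b)+K\delta.$$

Use (12) with $z=Y-y$, together with the convexity inequality $\langle\nabla E(Y),Y-y\rangle\ge E(Y)-E(y)$. Integrating over $J=[\tau-\delta-\sqrt\delta,\tau-\delta]$ and using (15),

$$(1-\beta)\int_J\big(E(Y)-E(y)\big)\,du\le\tfrac12\|y_--y\|^2+K\delta\le K\delta.$$

So there is a point $u^*\in J$ with

$$E(Y(u^*))\le(1+C)^2E(b)+K\sqrt\delta. \tag{17}$$

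Since $\int_J\|Y'\|\le K\delta^{1/4}$, we also obtain from (14) and (15) that

$$\|Y(u^*)+Cb\|\le\|b\|+K\delta^{1/4}. \tag{18}$$

**Step 5: Turning requires energy.** For $u\in I_-$, let $\vartheta(u)\in[0,\pi]$ be the angle between $Y(u)$ and $b$. Let $\bar\vartheta$ be its truncation to $[0.01,\pi-0.01]$, which is a Lipschitz function. Where $0.01<\vartheta<\pi-0.01$, define

$$e=\frac1{\sin\vartheta}\Big(\cos\vartheta\,\frac Y{\|Y\|}-\frac b{\|b\|}\Big),\qquad W=\frac{E(Y)}{\|Y\|}\Big(\frac Y{\|Y\|}+e\Big).$$

The vector $e$ has norm one and is orthogonal to $Y$, and $\vartheta'=\langle Y',e\rangle/\|Y\|$. By (16), we may use $z=e$ in (12). Hence

$$g\langle V,e\rangle=\|Y\|\vartheta'+\mathrm{err},\qquad \langle V,Y\rangle\ge E(Y)+\mathrm{err}.$$

Since $\|W\|^2=2E(Y)^2/\|Y\|^2$, these relations and (16) give

$$g\|V\|^2\ge2g\langle V,W\rangle-g\|W\|^2\ge2E(Y)\,\vartheta'+\mathrm{err}.$$

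On the rest of $I_-$, we have $\bar\vartheta'=0$ almost everywhere. So (11) and (16) imply $\frac d{du}\ln E(Y)\ge2\bar\vartheta'+\mathrm{err}$ throughout $I_-$. Integrating from $0$ to $u^*$ and using (10) and (17),

$$\vartheta^*:=\vartheta(u^*)\le\ln(1+C)+0.02+K\sqrt\delta. \tag{19}$$

**Step 6: Closing the loop requires a larger angle.** Put $\ell=\|Y(u^*)\|/\|b\|$. By (13) and (16), $1-K\delta\le\ell\le K$. Squaring (18) gives

$$\ell^2+2C\ell\cos\vartheta^*+C^2\le1+K\delta^{1/4}. \tag{20}$$

For small $\delta$, this forces $\vartheta^*>\pi/2$. If $C\le3$, that contradicts (19), because $\ln4+0.02<\pi/2$.

Now let $3\le C\le20$. The left side of (20) is at least $C^2\sin^2\vartheta^*$. Therefore $\vartheta^*\ge\pi-\arcsin(1/C)-K\delta^{1/4}$, and (19) yields

$$\pi\le\ln(1+C)+\arcsin(1/C)+0.02+K\delta^{1/4}.$$

The sum of the first two terms on the right increases on $[3,20]$, and is less than $3.10$ at $C=20$. This is a contradiction for small $\delta$. ∎

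We now prove the theorem. Fix $\delta$ as in Lemma 2. By Proposition 2, the hypothesis $|Y_n|\le\delta$ holds for every equilibrium once $k$ and $N$ are large enough. Lemma 2 and (6) give

$$\rho(\mu_n)\le K\delta^{-1}k\,\big(1+\delta/\sqrt k\big)^{-(n-1)/2}\rho(\mu_0).$$

If $\rho(\mu_0)>1$, apply this estimate instead to days $2,\dots,N$. They solve (3) from $\mu_1$, and $\rho(\mu_1)\le\delta<1$. Taking $K_0$ large proves (i).

Under the hypothesis of (ii), part (i) gives $\rho(\mu_N)\le\rho(\mu_0)/2$ in every episode. It also bounds the distance on each day of the episode by $K_0k\rho(\mu_0)$, so the whole trajectory converges geometrically. At an MUE, $\mu_N=\mu_0$ forces $\rho(\mu_0)=0$, and then (i) gives $\mu_n=\mu^*$ for all $n$. ∎

### B.4. Proof of Theorem 2

In this section, implied constants may depend on $k$ and $N$. We first show that $c_->0$.

**Lemma 3.** *The function $\chi$ has a zero with positive real part.*

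*Proof.* Since $0<\sigma<1$, the zeros $\zeta_i$ of $\chi$ lie in a vertical strip. One of them is a negative real number $-t_0$, because $\chi(0)=C>0$ and $\chi(t)\to-\infty$ as $t\to-\infty$.

Consider the entire function

$$H(\zeta)=e^{\zeta/2}\chi(\zeta)=2\sinh(\zeta/2)+Ce^{(1/2-\sigma)\zeta}.$$

It has order one, so $\sum|\zeta_i|^{-2}<\infty$, and hence $\sum|\operatorname{Re}(1/\zeta_i)|<\infty$. Hadamard's factorization gives a real constant $c$ such that, for large $t$,

$$\ln\Big|\frac{H(t)}{H(-t)}\Big|=ct+\frac12\sum_i\ln\Big(1-\frac{4t\operatorname{Re}\zeta_i}{|t+\zeta_i|^2}\Big).$$

The left side tends to zero exponentially as $t\to\infty$.

Suppose that every $\operatorname{Re}\zeta_i\le0$. Each summand is then nonnegative and is $O(t/(t^2+|\zeta_i|^2))$. The sum is $o(t)$, which forces $c=0$. But the zero $-t_0$ alone contributes asymptotically $2t_0/t$, contradicting exponential decay. ∎

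*The episode map.* Let $\mathbb B=L^\infty(0,1)\times\mathbb R$. For $v=(\phi,b)\in\mathbb B$, put $\mathcal Y(v)=G(\cdot+b)-G-\phi$. Encode a pattern by $b=X(0)$ and $\phi=G(\cdot+b)-X$. Then $\mathcal Y(v)=X-G$, and $\|v\|$ is comparable to $\rho(\mu)$.

When $v_0,\dots,v_N$ are small, all shifts are below $h$. With $v_{N+1}=v_N$, system (3) becomes

$$\phi_n'=\frac{g(u+b_n)\,q_n}{1+q_n},\qquad \phi_n(0)=-\beta b_n,\qquad \phi_n(1)=\gamma b_n, \tag{21}$$

where $q_n=k[\mathcal Y(v_{n+1})-2\mathcal Y(v_n)+\mathcal Y(v_{n-1})]$.

To linearize, replace $\mathcal Y(v_n)$ by $Z_n=gb_n-\phi_n$, and replace the right-hand side of the differential equation by $gq_n$. The remainder maps $\mathbb B^{N+1}$ into $L^1$, vanishes at zero, and has Lipschitz constant $O(R)$ on the ball of radius $R$. This follows from the bounds, valid for $|b|,|b'|\le R$,

$$\|g(\cdot+b)-g(\cdot+b')\|_{L^1}\le C|b-b'|,$$

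$$\|G(\cdot+b)-G(\cdot+b')-(b-b')g\|_{L^1}\le CR|b-b'|.$$

The linearized system is

$$\mathcal DZ_n=k(2Z_n-Z_{n-1}-Z_{n+1}),\qquad Z_{N+1}=Z_N. \tag{22}$$

Here $\mathcal DZ=Z'/g$ acts on functions that are absolutely continuous on each side of $\tau$ and satisfy

$$Z(0)=Z(1),\qquad Z(\tau+)-Z(\tau-)=CZ(0).$$

Such a function determines $(\phi,b)$ through $b=Z(0)$.

Solving $\mathcal DZ=\zeta Z$ forward from $Z(0)=b$ gives $Z(1)=b(e^{\sigma\zeta}+C)e^{(1-\sigma)\zeta}$. So the eigenvalues of $\mathcal D$ are exactly the zeros of $\chi$. For every other $\zeta$, variation of constants gives a bounded inverse of $\mathcal D-\zeta$ from $L^1$ to the supremum norm.

The second-difference matrix in (22) is symmetric with eigenvalues $\nu_j>0$, and $\chi>0$ on $[0,\infty)$. Thus (22) is uniquely solvable for any $Z_0$ and any $L^1$ forcing. By the contraction mapping theorem, (21) has a unique small solution for each small $v_0$. This solution is Lipschitz in $v_0$, and

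$$v_N=\mathcal T(v_0)=\mathcal Lv_0+O(\|v_0\|^2),$$

where $\mathcal L$ is defined by (22). The operator $\mathcal L$ is compact, because it maps bounded sets to sets on which $\phi_N$ is uniformly Lipschitz.

*The spectrum.* Solving (22) backward in $n$ gives $Z_0=\Pi_N(\mathcal D/k)Z_N$. Indeed, with $\Pi_{-1}=\Pi_0=1$, the recurrence $\Pi_{n+1}=(2-z)\Pi_n-\Pi_{n-1}$ is solved by

$$\Pi_n\big(4\sin^2(\xi/2)\big)=\frac{\cos((n+\frac12)\xi)}{\cos(\xi/2)}, \tag{23}$$

and this agrees with the product in Section 5.2.

Suppose that $\mathcal Lv_0=\Lambda v_0$ with $\Lambda\ne0$ and $v_0\ne0$. Then $Z_N=\Lambda Z_0\neq0$, and by (22) the span of $Z_1,\dots,Z_N$ is invariant under $\mathcal D$. The spectral mapping theorem on this finite-dimensional space gives $1/\Lambda=\Pi_N(\zeta/k)$ for some zero $\zeta$ of $\chi$.

Conversely, an eigenfunction $Z$ of $\mathcal D$ gives the solution $Z_n=\Pi_{N-n}(\zeta/k)Z$. Here $\Pi_N(\zeta/k)\ne0$, since $\zeta$ is not a positive real number. The nonzero eigenvalues of $\mathcal L$ are therefore exactly the numbers $1/\Pi_N(\zeta/k)$.

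*Part (i).* If all these eigenvalues have modulus below one, compactness implies that the spectral radius of $\mathcal L$ is below one. In an equivalent norm, $\mathcal T$ then shrinks small vectors by a fixed factor. This proves local stability.

For instability we use Henry (1981, Theorem 5.1.5). It states that the fixed point zero of a continuous map $\mathcal T(v)=\mathcal Lv+O(\|v\|^2)$ on a Banach space is Lyapunov unstable if $\mathcal L$ has spectral radius greater than one. Thus orbits starting arbitrarily near zero leave a fixed ball.

The first iterate of such an orbit encodes an actual pattern, because (21) gives $X_N(0)=b_N$ and $X_N'>0$. By local uniqueness, a trajectory from this pattern that remained near $\mu^*$ would coincide with the orbit. So every trajectory from it leaves a fixed neighborhood of $\mu^*$.

*Part (ii).* Lemma 3 gives $c_->0$. Since $\sin t\ge3t/\pi$ on $[0,\pi/6]$, we have $\nu_j\ge\nu_1\ge N^{-2}$. If $N^2<c_-k$, choose a zero $\zeta$ with $N^2<2k\operatorname{Re}(1/\zeta)$. Then, for every $j$,

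$$\Big|1-\frac\zeta{k\nu_j}\Big|^2=1-\frac{|\zeta|^2}{k\nu_j}\Big(2\operatorname{Re}\frac1\zeta-\frac1{k\nu_j}\Big)<1.$$

Hence $|\Pi_N(\zeta/k)|<1$, and $\mu^*$ is unstable.

Now let $N^2\ge c_+k$, and let $\zeta=\zeta_R+i\zeta_I$ be a zero of $\chi$. If $\zeta_R\le0$, every factor of $\Pi_N(\zeta/k)$ has modulus above one.

If $\zeta_R>0$, then $\operatorname{Re}(1-e^{-\zeta})>0$. This forces $\cos(\sigma\zeta_I)<0$, so $|\zeta_I|>\pi/(2\sigma)$. Also $1\le(1+C)e^{-\sigma\zeta_R}$, so $\zeta_R\le\sigma^{-1}\ln(1+C)$. Consequently,

$$\big(\operatorname{Im}\sqrt\zeta\big)^{-2}=\frac{2(|\zeta|+\zeta_R)}{\zeta_I^2}\le\frac{4\zeta_R}{\zeta_I^2}+\frac2{|\zeta_I|}<c_+.$$

Write $\zeta/k=4\sin^2(\xi/2)$ and $m=|\operatorname{Im}\xi|$. By (23),

$$|\Pi_N(\zeta/k)|\ge\frac{\sinh((N+\frac12)m)}{\cosh(m/2)}\ge\sinh(Nm)\ge2N\sinh\frac m2\ge\frac{N\,|\operatorname{Im}\sqrt\zeta|}{\sqrt k}>1.$$

Local stability follows from part (i). ∎
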